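# How Far Do Paths Go? Simulating Higher-order Graph Networks via Path Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Graph Neural Networks (GNNs) escape the 1-Weisfeiler-Lehman bound by computing on tuples, cliques or rings, and each choice leads to its own hierarchy. Path complexes were proposed as a domain that makes this choice unnecessary. We prove that color refinement on oriented simple paths simulates every network that keeps its hidden states on cliques of bounded size and updates them by boundedly nested aggregation. The simulation holds on all graphs and at every depth, and our bound on the path dimension is exact for states on vertices and edges. In particular, the least dimension that matches $t\ge1$ rounds of the $k$-dimensional folklore test, $k\ge2$, is exactly $k2^t$. When either the patterns or the inputs have bounded degree, we also show that a fixed dimension counts homomorphisms from a hereditary class if and only if the class has no long rings. Finally, no fixed dimension matches hidden states on induced three-vertex paths. The positive results transfer to the original unoriented test after subdividing edges.

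## 1 Introduction

Message-passing GNNs separate no more graphs than the 1-WL test (Xu et al. 2019; Morris et al. 2019). Two kinds of higher-order models go beyond this bound. The first computes on all $k$-tuples of vertices (Morris et al. 2019; Maron et al. 2019), at a cost of at least $n^k$ even on sparse graphs. The second computes on selected substructures, such as cliques in SWL (Bodnar et al. 2021a) and induced cycles (rings) in CWL (Bodnar et al. 2021b). These models are local, but the substructure has to be chosen in advance.

Truong and Chin (2023) proposed to compute on simple paths instead, on the grounds that paths are universal building blocks of graphs. They compared their Path Weisfeiler-Lehman test (PWL) with SWL and CWL. Later path-based tests were shown to separate some graphs that $k$-WL does not (Graziani et al. 2024; Paolino et al. 2024). These results leave open the question behind the proposal: which networks can be replaced by message passing on paths, and how long must the paths be? A path does not branch, and it is not told which of its vertices are adjacent. It is therefore unclear that paths can match even one round of $k$-WL.

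**Main Contributions** We answer this question for the oriented form of PWL, which distinguishes a path from its reverse.

- Paths simulate every network with states on cliques and boundedly nested layers, at a dimension independent of the number of layers (Theorem 7). This gives the exact dimension needed for fixed-depth folklore WL, for counting logic and for CWL (Corollary 8).
- Under a degree bound on either the patterns or the inputs, long rings are the only obstruction to counting a hereditary class of patterns (Theorem 9 and Corollary 10).
- The simulation fails for the smallest connected graph that is not a clique (Theorem 11).
- Orientation is necessary on labeled graphs, but the unmodified PWL recovers it if every edge is subdivided twice (Proposition 12 and Theorem 13).

## 2 Preliminaries

### 2.1 Path Complex

Graphs are finite, non-empty, simple and undirected. Input graphs may carry labels on vertices and edges. For a vertex set $C$, we write $\mathcal N(C)$ for the set of vertices outside $C$ with a neighbor in $C$. The number of homomorphisms from an unlabeled pattern $F$ to $G$ is $\hom(F,G)$.

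**Definition 1.** A **path** is a non-empty sequence $P=v_1\dots v_n$ of distinct vertices in which consecutive vertices are adjacent. Its **dimension** is $n-1$. It is **closed** if $v_n$ is adjacent to $v_1$, and its **rotation** is then $v_2\dots v_nv_1$.

The paths of dimension at most $p$ form a path complex in the sense of Grigor'yan et al. (2020). An ordered clique is a special case of a path.

### 2.2 Weisfeiler-Lehman Tests

To compare graphs $G$ and $H$, a test refines colors on both with a common palette and compares the histograms. One test is **at least as powerful** as another if it separates every pair that the other separates.

The $k$-dimensional folklore test ($k$-FWL, $k\ge2$) first colors each $k$-tuple $u$ by the equalities, adjacencies and labels among its entries (Cai, Fürer, and Immerman 1992). Each round appends the multiset, over all vertices $w$, of the list of colors of the $k$ tuples obtained by substituting $w$ for one entry of $u$.

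SWL and CWL($k$-IC) refine colors along boundaries, co-boundaries and the adjacencies they induce. SWL uses the clique complex. CWL($k$-IC) attaches a 2-cell to each ring with at most $k$ vertices. PWL($p$) applies the same rule to paths of dimension at most $p$, each identified with its reverse. The boundary of a path consists of the paths obtained by deleting one vertex. Labels serve as initial colors.

### 2.3 Tests with Clique Memory

The following definitions describe the strongest network whose states live on cliques and whose layers have a given nesting of aggregations.

**Definition 2 (Types).** A **profile** is a sequence $\mathbf m=(m_1,\dots,m_q)$ of positive integers. Its **reach** is
$$\lambda(\mathbf m)=(m_1+1)\cdots(m_q+1).$$
Let $h$ assign states to the ordered cliques with at most $s$ vertices. For a tuple $u$ of vertices of $G$, the type $\mathrm{tp}_\emptyset(u)$ records the equalities, adjacencies and labels among its entries, and the state of every such clique formed from them. For $q\ge1$,
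$$\mathrm{tp}_{\mathbf m}(u)=\{\!\{\,\mathrm{tp}_{(m_2,\dots,m_q)}(u,w)\mid w\in V(G)^{m_1}\}\!\}.$$

**Definition 3 (Clique-memory test).** For a non-empty profile $\mathbf m$, the test CM($s,\mathbf m$) starts with constant states $h^0$. It sets $h^{t+1}(K)=\mathrm{tp}_{\mathbf m}(K)$, where types are computed from $h^t$. It separates two graphs if their histograms of $h^t$ differ for some $t$.

The aggregations range over the whole graph, and the number of rounds is unlimited.

## 3 Oriented Path Weisfeiler-Lehman Test

### 3.1 Procedure

The oriented test OPWL($p$) colors the paths of dimension at most $p$ as follows.

1. Color each path by its dimension, together with its label if it is a vertex or an edge.
2. For $P=v_1\dots v_n$, set
$$c^{t+1}(P)=\mathrm{Hash}\big(c^t(P),\,c^t(v_1\dots v_{n-1}),\,c^t(v_2\dots v_n),\,\{\!\{c^t(Pw)\}\!\},\,\{\!\{c^t(wP)\}\!\}\big).$$
Here Hash is injective, and sequences that are not in the complex are omitted.
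3. Repeat Step 2 until no color class splits.

We write $c$ for the stable coloring, and $G\equiv_pH$ if the two histograms agree.

The **full variant** also passes messages along deletions and insertions of interior vertices, tagged by position. Forgetting tags and orientations turns its stable coloring into one that is stable for PWL($p$), so it is at least as powerful as both tests. Our positive results use only OPWL. The lower bounds of this section hold even for the full variant.

### 3.2 Theoretical Results

We first determine what a stable color says about its path. All proofs are in Appendix A.

**Definition 4.** A function of paths is **visible** if it takes equal values on paths of equal stable color. A state function $h$ is **visible in every order** if, for each fixed permutation $\sigma$ of the positions, $K\mapsto h(K^\sigma)$ is visible on ordered cliques.

A simple path cannot be extended by one of its own vertices. Comparing its extensions with those of a subpath therefore isolates a single color.

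**Lemma 5.** *Let $P=v_1\dots v_n$ with $n\le p$.*

*(a) The color $c(P)$ determines whether $P$ is closed and, if it is, the color of its rotation.*

*(b) The color $c(P)$ determines which positions hold adjacent vertices. If positions $i_1<\dots<i_r$ hold a clique, it determines the color of that ordered clique.*

Thus a path detects its own chords and can read the states of the cliques among its vertices. Nested aggregations can then be evaluated by a search that extends and retracts one end.

**Lemma 6.** *Suppose that $G\equiv_pH$, that $h$ is visible in every order, and that $n+\lambda(\mathbf m)-1\le p$. For any fixed positions $i_1,\dots,i_a$, the type $\mathrm{tp}_{\mathbf m}(v_{i_1},\dots,v_{i_a})$ is visible on paths with $n$ vertices.*

**Theorem 7.** *If $p\ge\lambda(\mathbf m)+s-1$, then OPWL($p$) is at least as powerful as CM($s,\mathbf m$). Moreover, if $G\equiv_pH$, the stable color of an ordered clique determines its state in every round.*

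*If $s\in\{1,2\}$ and $\lambda(\mathbf m)+s-1\ge4$, no smaller dimension suffices.*

**Corollary 8.** *OPWL($p$) is at least as powerful as each test below. In every row except the last, the stated dimension is the least possible whenever it is at least 4.*

| Test | Dimension $p$ |
|---|---|
| $t$ rounds of $k$-FWL, $k\ge2$ | $k2^t$ |
| First-order logic with counting, quantifier rank $q\ge2$ | $2^{q-1}$ |
| Counts of all subgraphs with at most $k$ vertices, $k\ge2$ | $k$ |
| $r$-loopy WL (Paolino et al. 2024), any number of rounds | $r+2$ |
| CWL($k$-IC), $k\ge3$, any number of rounds | $k$ |
| SWL on cliques with at most $k$ vertices, $k\ge3$, any number of rounds | $k$ |

Truong and Chin pair rings of size $k$ with paths of dimension $k-1$. The lower bound shows that this is one dimension too few for every $k\ge4$.

We next consider homomorphism counts, a standard quantitative measure of expressivity (Zhang et al. 2024). Theorem 7 moves information over long distances by storing it on cliques. A pattern with only short rings can have arbitrarily long paths and no clique separator. An example is a path in which every vertex is replaced by two non-adjacent twins. We count such patterns by closing the current path into a cycle, rotating it, and discarding a long stretch that is no longer needed.

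**Theorem 9.** *Let $\Delta\ge2$, $\ell\ge3$ and $p\ge3\Delta^{2\ell+3}$. Let $F$ have no ring with more than $\ell$ vertices. Suppose that $F$ has maximum degree at most $\Delta$, or that both $G$ and $H$ do. Then $G\equiv_pH$ implies $\hom(F,G)=\hom(F,H)$.*

The dimension does not depend on the size of $F$.

**Corollary 10.** *Let $\mathcal F$ be closed under induced subgraphs. Suppose that $\mathcal F$ has bounded degree, or that the inputs are the graphs of maximum degree at most some fixed $\Delta\ge2$. Then a fixed dimension determines $\hom(F,\cdot)$ for all $F\in\mathcal F$ if and only if the rings in $\mathcal F$ have bounded size.*

One might hope to replace the cliques in Theorem 7 by arbitrary small connected cells. This is impossible.

**Theorem 11.** *Consider the test of Definition 3 with profile $(2)$, but with states on ordered induced three-vertex paths. For every $p$, it separates two connected planar bipartite graphs of diameter 4 that the full variant of dimension $p$ does not separate.*

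The obstruction disappears if rewiring is allowed. Join every two vertices at distance at most $r$, and label the new edges by this distance. Every cell of diameter at most $r$ then becomes a clique, so Theorem 7 applies.

## 4 Realization via Path Complex Networks

OPWL is realized by a message-passing network with separate message functions for the two ends of a path. With injective aggregation and enough layers, this network matches the test on any finite set of graphs, by the usual argument (Xu et al. 2019). On an $n$-vertex graph of maximum degree $\Delta\ge1$, it has at most $(p+1)n\Delta^p$ cells.

The networks of Truong and Chin identify a path with its reverse. In the presence of vertex labels, this loses information at every dimension.

**Proposition 12.** *There are two non-isomorphic vertex-labeled 4-regular graphs on 20 vertices that PWL($p$) does not separate for any $p$.*

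The loss can be repaired without changing the architecture. Obtain $G^\circ$ from $G$ by subdividing each edge twice. Label each new vertex by a special mark and the label of its edge.

**Theorem 13.** *If PWL($3p$) does not separate $G^\circ$ and $H^\circ$, then $G\equiv_pH$.*

Hence all our positive results on separating graphs hold for the original test, after a linear-size preprocessing step and with the dimension tripled.

## 5 Discussion and Related Works

**Higher-order GNNs** Akbari, Souza, and Garg (2026) give logical characterizations of networks on combinatorial complexes. Eitan et al. (2024) derive limits of topological message passing from coverings, and our lower bound for cycles is a covering argument of this familiar kind. Grohe (2020) characterizes counting logic of bounded rank by homomorphisms from graphs of bounded tree-depth. The normal form in Appendix A.2 adapts one direction of that theorem, using interpolation as in Dvořák (2010). Counting long walks by repeated doubling is also known (see Lichter, Ponomarenko, and Schweitzer 2019). The new step is to evaluate these expressions, including stored clique states, using only the two ends of a simple path.

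**Path-based Graph Learning** The closest work is that of Truong and Chin (2023), whose cyclic-shifting families first brought rotations into this setting. Their comparison with CWL assumes a color-preserving correspondence between such families. Lemma 5 instead derives the color of a rotation from the oriented update rule. Michel et al. (2023), Graziani et al. (2024) and Paolino et al. (2024) aggregate paths into vertex states, and the latter two study cycles, cactus graphs and incomparability with $k$-WL. Moving a path through a graph without long rings recalls the pursuit strategy of Kosowski et al. (2015). Theorem 9 faces the further difficulty that distinct pattern vertices may have the same image, which a simple path cannot visit twice.

**Limitations** Our simulations use the stable coloring, and we do not bound the number of path layers independently of the input. The complexes can be very large on dense graphs. We do not claim that the dimension in Theorem 9 is optimal. We have not settled how the unoriented test compares with CWL on graphs that are not subdivided.

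**Future Works** We do not know whether the degree assumption in Theorem 9 can be replaced by a bound on the treewidth of $F$. The graphs of Theorem 11 contain a vertex of large degree, and it remains open whether such a separation exists at bounded degree.

## 6 Conclusion

Oriented path complexes subsume every fixed-depth folklore test, and every clique-memory test at any depth. For the principal hierarchies we have found the exact dimension that this requires. Long rings and states on induced three-vertex paths mark two limits of any fixed dimension.

## A Proofs

Sums and products of visible functions are visible. Stability gives two further rules for a visible function $f$.

- **Truncation:** $P\mapsto f(v_i\dots v_j)$ is visible for fixed $i\le j$.
- **Extension:** $P\mapsto\sum_wf(Pw)$ is visible on paths with at most $p$ vertices, where $w$ ranges over the vertices for which $Pw$ is a path.

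We also use two standard facts. Any stable coloring that refines the initial colors refines the output of color refinement. A coloring that determines its boundary and co-boundary multisets also determines the upper and lower adjacency multisets.

### A.1 Proof for Lemma 5

(a) Assume $n\ge2$. The vertices that extend $v_2\dots v_n$ at its end are those that extend $P$, together with $v_1$ if $P$ is closed. By truncation followed by extension, $c(P)$ determines the multiset of colors $c(v_2\dots v_nw)$ over all these vertices. By extension followed by truncation, it determines the same multiset over the vertices that extend $P$. The difference is empty if $P$ is not closed. Otherwise it consists of the color of the rotation.

(b) For $i<j$, the vertices $v_i$ and $v_j$ are adjacent exactly when $v_i\dots v_j$ is closed.

For the clique, truncate $P$ to the interval from $i_1$ to $i_r$. If $r\ge2$, repeat the following step $r$ times: rotate, then delete vertices from the front until a clique vertex comes first. Before each step both ends belong to the clique, so the path is closed. The final path is the required ordered clique. Each color along the way is determined by the previous one. ∎

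### A.2 Proof for Lemma 6

An **atom** is a real function of a fixed number of vertices that vanishes outside ordered cliques and is visible in every order. Adjacency and the indicators of labels and states are atoms. By Lemma 5(b), an atom evaluated at fixed positions is visible on paths with at most $p$ vertices.

Let $\Phi(x,y)$ be a product of atoms in free variables $x$ and bound variables $y$. Let $\Gamma$ be the graph that joins two variables when they occur in a common atom.

**Claim 1.** *Let $n\le p$, and let $\alpha$ assign positions in $\{1,\dots,n\}$ to the free variables. Suppose that every component of $\Gamma$ contains a free variable. Suppose also that $\alpha(x_0)+j\le p$ whenever $\Gamma$ has a path consisting of a free variable $x_0$ followed by $j$ bound variables. Then $\sum_y\Phi(v_{\alpha(x)},y)$ is visible on paths with $n$ vertices.*

We use induction on the number of bound variables. Atoms without bound variables are visible factors, so remove them, along with any unused free variables. If no bound variable remains, we are done.

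Otherwise choose a free variable $x_0$ with $i=\alpha(x_0)$ largest, and a bound neighbor $y_0$ of $x_0$. The remaining sum depends only on $v_1\dots v_i$, so truncate to this path. The hypothesis gives $i+1\le p$.

In a non-zero summand, the value of $y_0$ is adjacent to $v_i$. It is therefore either some $v_{i'}$ with $i'<i$, or a vertex $w$ that extends $v_1\dots v_i$. Make $y_0$ free, at position $i'$ or $i+1$ respectively.

The hypotheses persist. Indeed, a path from $y_0$ through $j$ bound variables can be prefixed by $x_0$, which gives $i+1+j\le p$. By induction every resulting term is visible. The extension rule handles the sum over $w$.

**Claim 2.** *On tuples $u$ of a fixed length from $G$ or from $H$, every real function of $\mathrm{tp}_{\mathbf m}(u)$ is a linear combination of terms*
$$E(u)\sum_y\Phi(u,y).$$
*Here $E$ is a product of equality indicators, and $y$ ranges over the graph containing $u$. Every path of bound variables in $\Gamma$ has at most $\lambda(\mathbf m)-1$ vertices.*

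The span of these terms contains the constants. It is closed under products, because the bound variables of different factors can be kept disjoint. For the empty profile, every function of the type is a polynomial in atoms and equality indicators.

Now let $\mathbf m=(m_1,\mathbf m')$. A function of $\mathrm{tp}_{\mathbf m}(u)$ is a function of finitely many counts
$$\sum_w[\mathrm{tp}_{\mathbf m'}(u,w)=\tau].$$
Its domain is finite, so it is a polynomial in these counts. It thus suffices to treat one count.

Expand the indicator by induction, and eliminate by substitution every equality involving an entry of $w$. The remaining entries of $w$ become bound. A path of bound variables contains at most $m_1$ of them, and at most $m_1+1$ stretches of old bound variables. Its number of vertices is therefore at most
$$m_1+(m_1+1)(\lambda(\mathbf m')-1)=\lambda(\mathbf m)-1.$$
This proves Claim 2.

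Finally, evaluate one such term at fixed positions of $P$. The factor $E$ is constant. The components of $\Gamma$ that contain free variables give a visible factor by Claim 1, since $n+\lambda(\mathbf m)-1\le p$.

In any other component, make one variable free. Claim 1 with $n=1$ shows that the component contributes $\sum_vf(v)$ for a visible $f$. This sum is the same in both graphs because $G\equiv_pH$. ∎

### A.3 Proof for Theorem 7

Suppose $G\equiv_pH$. The constant state $h^0$ is visible in every order. If $h^t$ is, then so is $h^{t+1}$, by Lemma 6 with $n\le s$. Being a clique is visible by Lemma 5. Hence the histograms of $h^t$ agree for every $t$.

For the lower bound, let $r\ge4$ and $p<r$. Compare the cycle $C_{2r}$ with the disjoint union $2C_r$. Neither has a triangle, so no interior deletion or insertion is possible. A path with between 2 and $p$ vertices has one extension at each end, and a single vertex has two. Coloring by dimension is therefore stable for the full variant, and the histograms agree.

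On the other hand, $\mathrm{tp}_{\mathbf m}(u)$ determines the number of walks of length $\lambda=\lambda(\mathbf m)$ between any two entries of $u$, possibly equal. For the empty profile this number is adjacency. For $\mathbf m=(m_1,\mathbf m')$, cut the walk at $m_1$ vertices into pieces of length $\lambda(\mathbf m')$ and use induction.

If $s=1$, take $r=\lambda$. A vertex of $C_r$ has two more closed walks of length $\lambda$ than a vertex of $C_{2r}$. If $s=2$, take $r=\lambda+1$. Adjacent vertices of $C_r$ are joined by one more walk of length $\lambda$ than adjacent vertices of $C_{2r}$. In both cases one round of CM separates the pair. ∎

### A.4 Proof for Corollary 8

*Folklore WL.* By induction, the color of $u$ after $t$ rounds is a function of $\mathrm{tp}_{(1,\dots,1)}(u)$ with $t$ ones. The histogram is thus determined by one round of CM$(1,(k-1,1,\dots,1))$, whose profile has reach $k2^t$.

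Conversely, that color determines the number of walks of length $2^t$ from $u_i$ to $u_j$ for $i\ne j$. In the inductive step, substitute the midpoint of the walk for $u_j$ and for $u_i$. The histogram therefore determines the number of closed walks of length $r=k2^t$, which differs between $C_{2r}$ and $2C_r$.

*Counting logic.* Two graphs agree on all sentences of rank at most $q$ exactly when Duplicator wins the $q$-round bijective game (Hella 1996; Grohe 2020, Lemma 2.2). Unfolding the game, this says that they have the same histogram of $\mathrm{tp}_{(1,\dots,1)}(v)$ with $q-1$ ones. Both bounds now follow from Appendix A.3.

*Subgraphs and loopy WL.* Subgraph counts are determined by CM$(1,(k-1))$. The $r$-loopy test aggregates at $v$ the color sequences of paths with at most $r+1$ vertices that avoid $v$ and start and end at neighbors of $v$. It is thus simulated by CM$(1,(r+1))$.

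*CWL and SWL.* Use CM$(2,(k-2))$ for CWL and CM$(k-1,(1))$ for SWL, run until stable. Color a clique with at most $s$ vertices by the set of states of its orderings. Color each remaining cell, which is a ring or a $k$-clique, by the multiset of colors on its boundary.

Every co-boundary cell of a clique $K$ with at most $s$ vertices is spanned by $K$ and at most $m_1$ further vertices. The color of $K$ therefore determines its boundary and co-boundary multisets, and the coloring is stable. Equal state histograms give equal histograms on the remaining cells by counting boundary incidences.

Finally, $C_{2k}$ and $2C_k$ are separated by CWL($k$-IC), by the number of $k$-cycles, and by the $(k-2)$-loopy test. This gives the remaining lower bounds. ∎

### A.5 Proof for Theorem 9

We may assume that $F$ is connected. We speak of the **input case** if $G$ and $H$ have degree at most $\Delta$, and of the **pattern case** otherwise. Put
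$$M=\Delta^{\ell+1},\qquad L=2\Delta M^2,\qquad L_0=L-\Delta M.$$
A ball of radius $\ell$ in a graph of degree at most $\Delta$ has at most $M$ vertices.

All input paths below have at most $L+M$ vertices, and
$$L+M+(M+1)(\ell+1)\le3\Delta M^2\le p.$$
So Lemma 5 applies to them, as does Lemma 6 with profile $(M,\ell)$ and constant states. In particular, it is visible whether the vertices at two given positions are within distance $\ell$.

Fix $x_0\in V(F)$. A **piece** is a non-empty connected set $C\subseteq V(F)\setminus\{x_0\}$, and we write $S=\mathcal N(C)$. Let $P=v_1\dots v_n$ and $\alpha:S\to\{1,\dots,n\}$. Define $f(C,\alpha;P)$ as the number of maps $\pi$ from $C$ to the input graph that, together with $x\mapsto v_{\alpha(x)}$ on $S$, preserve every edge with an end in $C$.

We repeatedly use the following **factorization**. Prescribe a position of $P$ for each vertex of a set $T\subseteq C$. The number of maps obeying the prescription is a product of visible adjacency indicators and of the numbers $f(C',\alpha';P)$, over the components $C'$ of $C\setminus T$. Here $\alpha'$ is given by $\alpha$ and the prescription.

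Attach an auxiliary leaf $d$ to $x_0$. It creates no ring and is never mapped. A **guard** of $C$ is a connected set $D$ in the enlarged pattern, disjoint from $C$, with $S\subseteq D\cup\mathcal N(D)$.

**Claim 1.** *Let $D$ be connected. Let $Z$ be a path outside $D$ whose ends lie in $\mathcal N(D)$ and whose inner vertices do not. If $Z$ has no chord except possibly between its ends, then it has fewer than $\ell$ edges.*

Assume that $Z$ has at least two edges. If its ends are adjacent, it spans a ring. Otherwise it forms a ring with a shortest path between its ends through $D$. Either ring has at most $\ell$ vertices, which proves the claim.

Now let $D$ be a guard of $C$, and let $u\in S$ and $u'\in S\cup C$ be distinct vertices of $\mathcal N(D)$. A **link** is a $u$–$u'$ path that meets $C$ and has all its inner vertices in $C$. Links exist because $C$ is connected. Let $\mathcal Y$ be the family of inclusion-minimal subsets of $C$ that meet every link. Its members are non-empty.

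Call $\pi$ **blocked** if every link has a vertex in $C$ that is mapped into $P$. By inclusion–exclusion,
$$[\pi\text{ is blocked}]=\sum_{\emptyset\ne\mathcal Z\subseteq\mathcal Y}(-1)^{|\mathcal Z|+1}\Big[\pi\big(\textstyle\bigcup\mathcal Z\big)\subseteq P\Big].\tag{1}$$

**Claim 2.** *Let $\mathcal Z\subseteq\mathcal Y$. Let $T$ be $\bigcup\mathcal Z$, with $u'$ optionally added if $u'\in C$. Every component $C'$ of $C\setminus T$ has a guard $D'$ with $D'\cap\mathcal N(C')\subseteq D\cap S$.*

Let $J$ be the graph induced on $C\cup\{u,u'\}$, with the edge $uu'$ removed if $u'\in S$. The links are its $u$–$u'$ paths.

Take $Y\in\mathcal Z$ other than $\{u'\}$. By minimality, $u'\notin Y$, and each vertex of $Y$ has a neighbor in both the component of $u$ and the component of $u'$ in $J-Y$. At least one of these two components does not contain $C'$. Call it $U_Y$. It is disjoint from $C'$ and has no neighbor in $C'$.

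Let $D'$ be the union of $D$ and all the sets $U_Y$. It is connected, since each $U_Y$ contains $u$ or $u'$. Also
$$\mathcal N(C')\subseteq S\cup T\subseteq D'\cup\mathcal N(D').$$
Only vertices of $D\cap S$ can lie in both $D'$ and $\mathcal N(C')$. This proves the claim.

A **subproblem** consists of $C$, $\alpha$ and a color class of paths with $n$ vertices.

- It is **resting** if $n\le L$ and $C$ has a guard disjoint from $S$.
- It is **moving** if $C$ has a guard with $D\cap S=\{a\}$, where $\alpha(a)=1$, and the following budget holds. In the input case, every vertex after the first $L_0$ is within distance $\ell$ of $v_1$. In the pattern case, $n+M|\mathcal N(a)\cap C|\le L$.

Either budget implies $n\le L$.

**Claim 3.** *In every resting or moving subproblem, $f(C,\alpha;\cdot)$ is constant on the color class.*

We use induction on $|C|$, treating moving subproblems first.

*Moving subproblems.* Truncate the end of the path so that $n\in\alpha(S)$. This preserves the budget. Choose a neighbor $z\in C$ of $a$.

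If $n=1$, sum over $w=\pi(z)$ and factorize on the path $v_1w$. The components of $C\setminus\{z\}$ have guard $D$ and give resting or moving subproblems. Induction and the extension rule finish this case.

If $n>1$, choose $b\in S$ with $\alpha(b)=n$. Then $b\ne a$, so $b\in\mathcal N(D)$. We use links from $u=b$ to $u'=z$.

A **detour** is a non-empty sequence $R$ of at most $M$ vertices such that $PR$ is a path. In the input case we also require $R$ to lie within distance $\ell$ of $v_1$. Let $w_R$ be its last vertex, and let $\mu(w)$ be the number of detours ending at $w$.

We show that $\mu(\pi(z))>0$ whenever $\pi$ is not blocked. Take a shortest link $Z$ whose vertices in $C$ are all mapped outside $P$. It is induced and disjoint from $D$. Cut it at its vertices in $\mathcal N(D)$. By Claim 1, each part has fewer than $\ell$ edges. Every vertex of $C\cap\mathcal N(D)$ is adjacent to $a$, because $D\cap S=\{a\}$.

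Hence every vertex of $Z-b$ is joined to $a$ through $C$ by at most $\ell$ edges, and its image is within distance $\ell$ of $v_1$. In either case $\pi(Z-b)$ has at most $M$ vertices. It contains a path from a neighbor of $v_n$ to $\pi(z)$, and this path is a detour.

It follows that
$$f=\#\{\pi\text{ blocked}\}+\sum_{\text{detours }R}\frac{\#\{\pi:\pi(z)=w_R\}-\#\{\pi\text{ blocked}:\pi(z)=w_R\}}{\mu(w_R)}.\tag{2}$$

Expand the blocked counts by (1), and sum over the positions in $P$ taken by $\bigcup\mathcal Z$. Terms that require both $\pi(z)=w_R$ and $\pi(z)\in P$ vanish. Factorize the first count on $P$ and the others on $PR$.

All resulting pieces are smaller than $C$. By Claim 2, each has a guard that meets its neighborhood in at most $a$. The budget is preserved on $P$. It is also preserved on $PR$: in the input case by the definition of a detour, and in the pattern case because $|R|\le M$ and the neighbor $z$ of $a$ has been removed. In particular, $PR$ has at most $L$ vertices. All resulting subproblems are therefore resting or moving, and induction applies.

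Whether $R$ is a detour, and the value of $\mu(w_R)$, are determined by $\mathrm{tp}_{(M,\ell)}(PR)$. Both are therefore visible. Repeated use of the extension rule shows that (2) is constant on the color class.

*Resting subproblems.* Truncate both ends so that $\alpha(a)=1$ and $\alpha(b)=n$ for some $a,b\in S$. If $n\le L_0$, the guard $D\cup\{a\}$ makes the subproblem moving, and we are done.

Suppose $n>L_0$. No vertex of $C$ has a neighbor in $D$. By Claim 1, any two vertices of $S$ are thus joined through $C$ by fewer than $\ell$ edges. In the pattern case this gives $|S|\le M$. In the input case it gives $f=0$ unless $|\alpha(S)|\le M$. So assume $|\alpha(S)|\le M$, and call these positions marked.

First suppose that some path of the class extends to a closed path by between 1 and $\ell$ vertices. Then every path of the class has an extension of that same color, with $n'\le L+\ell$ vertices. Its unmarked positions form at most $M$ cyclic runs, so one run has at least $n'/M-1$ positions. Rotate this run to the end and delete it. The number of remaining vertices is at most
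$$n'(1-1/M)+1\le L+\ell-2\Delta M+1\le L_0.$$
By Lemma 5, the resulting paths all have the same color. They retain the marked vertices, at the same new positions. We have reduced to a resting subproblem with at most $L_0$ vertices, which was settled above.

Now suppose that no such extension exists, and use links from $b$ to $a$. Then every $\pi$ is blocked. Otherwise, a shortest link whose inner vertices are mapped outside $P$ would have fewer than $\ell$ edges by Claim 1, and its image would contain such an extension. By (1), factorization and Claim 2, $f$ reduces to resting subproblems with smaller pieces. This proves Claim 3.

Each component $C$ of $F-x_0$ has the guard $\{d\}$ and gives a resting subproblem with $n=1$. The number of homomorphisms sending $x_0$ to $v$ is the product of the corresponding values of $f$, so it is visible. Summing over $v$ proves the theorem. ∎

### A.6 Proof for Corollary 10

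Theorem 9 gives sufficiency. If the rings in $\mathcal F$ are unbounded, then $\mathcal F$ contains some $C_r$ with $r>\max(p,3)$. By Appendix A.3, dimension $p$ does not separate $C_{2r}$ from $2C_r$. These graphs have degree 2 and different numbers of closed walks of length $r$, that is, of homomorphisms from $C_r$. ∎

### A.7 Proof for Theorem 11

Let $r=4p$. Construct $G$ from the rim $C_{4r}$, and $H$ from two rims $C_{2r}$, by joining one hub $o$ to every second rim vertex. Both graphs are connected, planar and bipartite, and have diameter 4. In each, the hub has $2r$ neighbors, which we call spoke vertices.

Store a bit, initially 0, on each induced path $(x,v,y)$. Set it to 1 if there is a walk $x,z,x'$ with $z\ne v$ such that $x'=y$ or the path $(x',v,y)$ has bit 1. This update is determined by the type of profile $(2)$, as is the degree of $v$. The bit of $(x,o,y)$ eventually becomes 1 exactly when $x$ and $y$ lie on the same rim. So the test separates $G$ from $H$.

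We now give a stable coloring for the full variant. There are no triangles, so only operations at the ends occur.

- Color a path that avoids $o$ by its dimension and by whether it starts at a spoke vertex.
- Any other path has the form $AoB$, where $A$ and $B$ are possibly empty rim arcs. Call the vertices next to $o$ on the path its anchors. Color the path by $(|A|,|B|)$.
- If there are two anchors on the same rim at rim distance at most $2p$, call the path near. In that case also record this distance and, for each arc with at least two vertices, whether it leaves its anchor toward the other anchor.

These colors determine the colors of both truncations. For extensions, it suffices by symmetry to consider the last vertex.

A path avoiding $o$ extends along the rim, and also to $o$ if it ends at a spoke vertex. The path $o$ has $2r$ extensions of one color. For $Ao$ with $A$ non-empty, the near extensions lie within rim distance $2p$ of the anchor. This part of the rim looks the same in both graphs. The other $2r-2p-1$ extensions share one color.

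If $B$ is non-empty and the path is near, the recorded data determine its extensions. If it is not near, the arcs cannot meet, since they contain at most $p$ vertices in total. It then has two extensions if $|B|=1$, and one otherwise.

The coloring is therefore stable. The vertex histograms agree, and the extension counts carry this equality to every dimension. ∎

### A.8 Proof for Proposition 12

The graph of Folkman (1967) has 20 vertices and is connected, 4-regular, bipartite and edge-transitive. No automorphism exchanges its two sides. Label one side red and the other blue, in the two possible ways. The resulting labeled graphs are not isomorphic.

In both, color vertices by their labels. Color all other unoriented paths by their orbits under the automorphism group of the unlabeled graph. All edges have one color, every vertex lies in four edges, and every edge has one red end and one blue end. All remaining boundary and co-boundary multisets are determined by the orbits. This coloring is stable, and its histograms agree. ∎

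### A.9 Proof for Theorem 13

The subdivided graphs have no triangles, so the boundary of a path consists of its two truncations.

For a path with at least two vertices, define the **offset** of an end as the number of steps from that end to the first original vertex. The steps go in the direction of the path and continue beyond it if necessary. Offsets lie in $\{0,1,2\}$. Extending an end raises its offset by 1 modulo 3.

The stable PWL color determines the unordered pair of offsets. For two vertices this follows from the labels, and for longer paths it follows by induction. Indeed, the pair $\{i,i\}$ has two truncations with offsets $\{i-1,i\}$. The pair $\{i,i+1\}$ has one truncation with offsets $\{i,i\}$ and one with unequal offsets.

If the two offsets differ, operations at the two ends produce different pairs. The color then determines the color of the truncation, and the multiset of extension colors, at each specified end.

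For a path $P=v_1\dots v_n$ of the original graph with $2\le n\le p+1$, let $P^\circ$ be its subdivision. Let $e(P)$ be the PWL color of $P^\circ$ without its last vertex. This path has ordered offsets $(0,2)$. For a single vertex, let $e$ be its PWL color. We show that $e$ is stable for OPWL($p$).

*Reversal.* Let $n\ge2$. The unique extension at the last end is $P^\circ$. Removing $e(P)$ from the boundary multiset of $P^\circ$ leaves the $e$-color of the reverse of $P$.

*Truncation.* For $n\ge3$, the deletions
$$(0,2)\to(0,1)\to(2,1)\to(2,0)$$
give the $e$-color of the reverse of $v_1\dots v_{n-1}$. For $n=2$, the boundary of the path with offsets $(0,1)$ gives $e(v_1)$ and the edge label.

*Extension.* For $2\le n\le p$, start from $P^\circ$ without its first vertex, whose color is known by reversal. Perform the extensions
$$(2,0)\to(2,1)\to(0,1)\to(0,2).$$
The first chooses a neighbor $w\ne v_{n-1}$ of $v_n$, and the other two are unique. The result has an extension with offsets $(0,0)$ exactly when $w\notin P$. In that case its color is $e(Pw)$. All these paths have dimension at most $3p$. So $e(P)$ determines $\{\!\{e(Pw)\}\!\}$. For $n=1$, extend the vertex to offsets $(0,1)$ and then to $(0,2)$.

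Operations at the first vertex follow by reversal. Thus $e$ is stable and refines the initial OPWL colors. Equal PWL histograms give equal histograms of $e$ on vertices, and hence, by extension counts, on all paths. Therefore $G\equiv_pH$. ∎
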